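\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Confidence Bound for Maximum Entropy Learning from Multi-Instance Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The confidence-constrained maximum entropy method of Behmardi, Briggs, Fern, and Raich rests on one theorem: for $N$ bags and $m$ feature functions, the size-weighted Kullback-Leibler estimation error reaches $aNm/2$ with probability at most $1/a$. The original argument drops a term that is small only for large bags, and we show that the statement is false without a condition on the bag sizes. For all sufficiently large bags we give a short proof, with exactly the stated radius and probability, and with no strong convexity, Lipschitz, or boundedness assumption. The proof compares the estimate with a linear reweighting of the true density. It neither locates the estimated parameter nor expands the log-partition function. For bounded features, the same few lines give an explicit bound at every bag size.
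\end{abstract}

\section{Introduction}
A multi-instance dataset is a collection of bags, each of which can be summarized by fitting a maximum entropy density to its instances. Behmardi, Briggs, Fern, and Raich \cite{BBFR} learn these densities jointly by searching for a low-rank parameter matrix in a Kullback-Leibler (KL) ball around the individual fits. Their main theorem \cite[Theorem~1]{BBFR} supplies the radius of the ball.

The proof in \cite{BBFR} controls the parameter error by strong convexity and shows that it vanishes using Hoeffding's inequality and the Borel-Cantelli lemma. It then expands the log-partition function using a bound on third derivatives, and discards the cubic remainder as asymptotically negligible. Since the KL error is a log-likelihood ratio, the large-bag statement also follows from Wilks' theorem \cite{Wilks}. The shortest derivations that we know either expand the log-partition function and localize the maximizer by convexity, as in \cite{HP}, or expand its Legendre transform, as is done for the reverse divergence in \cite[Sec.~5.1]{LKSL}. The latter relies on smoothly inverting the map from parameters to moments. Finite-sample versions require quantitative control of the likelihood in a neighborhood of the true parameter \cite{BS,Spokoiny,OB}.

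In this paper, we work with densities instead of parameters. No density with the empirical moments is closer to the truth than the fitted one, so it suffices to write down one such density, and a linear reweighting of the true density will do. This has three advantages. First, the estimator never has to be located, so there is no consistency argument and no inverse map. Second, the only function to be expanded is the scalar function $(1+t)\log(1+t)$. Third, explicit constants come at no extra cost.

The ingredients are classical. The minimum-divergence property is from the theory of information projections \cite{Csiszar}; see \cite{Dymetman} for a recent elementary account and \cite{CPZ} for its use with logistic likelihood ratios. Linear reweighting is familiar from Euclidean likelihood \cite{Owen} and from expansions over divergence balls \cite{DGN}, where it is applied to the empirical distribution. Barron and Sheu \cite{BS} already obtain their good event from a second-moment bound on the empirical moments. We claim only the way these are combined, and not the chi-square limit behind the theorem.

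We contribute $1)$ a short proof of the bound for large bags, $2)$ an explicit version for all bag sizes when the features are bounded, and $3)$ examples showing that the bound as printed, with no condition on the bag sizes, is false.

\section{Problem statement}
Let $\mathcal X\subset\R^d$, let $\phi:\mathcal X\to\R^m$ be measurable, and put
\[
p_\lambda=e^{\lambda^T\phi-Z(\lambda)},\qquad
Z(\lambda)=\log\int_{\mathcal X}e^{\lambda^T\phi(x)}dx .
\]
There are $N$ independent bags. Bag $i$ consists of $n_i$ independent draws $x_{ij}$ from $p_{\lambda_i}$, and $\hat\lambda_i$ is its maximum likelihood (ML) estimate. The assertion of \cite[Theorem~1]{BBFR} is that, for $a>0$,
\begin{equation}\label{eq:claim}
P\biggl(\sum_{i=1}^N n_iD(p_{\hat\lambda_i}\|p_{\lambda_i})\ge\frac{aNm}{2}\biggr)\le\frac1a ,
\end{equation}
where $D(q\|p)=E_q[\log(q/p)]$. The proof given there invokes three assumptions.
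\begin{itemize}
\item (A1) For some $c>0$ and all $\lambda,h\in\R^m$,
\[Z(\lambda+h)\ge Z(\lambda)+h^T\nabla Z(\lambda)+\tfrac c2\|h\|^2 .\]
\item (A2) The Hessian of $Z$ is Lipschitz on $\R^m$.
\item (B) Every component of $\phi$ takes values in $[-1,1]$.
\end{itemize}
These cannot all hold, since $Z$ grows quadratically under (A1) and at most linearly under (B). We therefore prove (\ref{eq:claim}) without any of them, which covers both the setting (A1)--(A2) and the setting (B).

We assume only that the family is \emph{regular}, i.e., $\{Z<\infty\}$ is open. This holds in both settings, and also for the Gaussian example in \cite{BBFR}. We take the family to be \emph{minimal}, i.e., no nontrivial linear combination of features is constant almost everywhere. Deleting redundant features achieves this and only strengthens (\ref{eq:claim}).

\section{Maximum entropy framework}
We use the following standard facts about regular minimal families \cite{BN}. Under each $p_\lambda$, the vector $\phi$ has finite moments, mean $\nabla Z(\lambda)$, and positive definite covariance. The ML estimate exists if and only if the sample mean of $\phi$ is interior to the convex hull of the support of the law of $\phi$, and in that case it reproduces the sample mean.

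\subsection{Single density estimation}
Let $E_{\hat p_i}$ denote the average over bag $i$, and define
\begin{equation}\label{eq:Di}
D_i=\sup_{\xi:\,Z(\xi)<\infty}E_{\hat p_i}\Bigl[\log\frac{p_\xi}{p_{\lambda_i}}\Bigr].
\end{equation}
The logarithm is affine in $\phi$, so $D_i=D(p_{\hat\lambda_i}\|p_{\lambda_i})$ whenever $\hat\lambda_i$ exists. Otherwise we read the divergence in (\ref{eq:claim}) as $D_i$. With $\mu_i$ and $\Sigma_i$ the mean and covariance of $\phi$ under $p_{\lambda_i}$, the standardized features and their sample mean are
\[
y_i(x)=\Sigma_i^{-1/2}(\phi(x)-\mu_i),\qquad z_i=E_{\hat p_i}[y_i].
\]
Both $y_i$ and $\sqrt{n_i}\,z_i$ have mean $0$ and covariance $I$.

\subsection{Multiple density estimation}
For the whole dataset, write $k=Nm$, $n=\min_i n_i$, and
\[
T=\sum_{i=1}^N n_iD_i,\qquad Q=\sum_{i=1}^N n_i\|z_i\|^2 .
\]
Then $E[Q]=k$, and (\ref{eq:claim}) reads $P(2T\ge ak)\le1/a$.

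\section{Confidence bound for maximum entropy}
\begin{theorem}\label{th:main}
Fix the family, the parameters $\lambda_1,\ldots,\lambda_N$, and $a>0$.
\begin{enumerate}
\item There is an $n_0$ such that (\ref{eq:claim}) holds whenever $n\ge n_0$.
\item If $\|y_i(x)\|\le R$ for all $i$ and $x$, then for all bag sizes
\[
P\Bigl(T\ge\frac{aNm}{2}\Bigr)\le\frac1a\biggl(1+R\sqrt{\frac{aNm}{n}}\biggr)^{2}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. Under (B), one can take $R^2=4m/c$, where $c$ is the smallest eigenvalue of $\Sigma_1,\ldots,\Sigma_N$. Thus curvature matters only at the true parameters. A variance computation (Appendix~\ref{app:cor}) gives two refinements.

\begin{corollary}\label{cor}
\begin{enumerate}
\item If $\|y_i(x)\|\le R$ for all $i$ and $x$, and $a\ge5$, then one can take $n_0=100R^2aNm$.
\item Under (A1), a single $n_0$ serves all $a>0$, and $\limsup_{n_i\to\infty}E[n_iD_i]\le m/2$ for each bag.
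\end{enumerate}
\end{corollary}
The last inequality is the valid form of the expectation bound used in \cite{BBFR}, obtained here without (A2).

\subsection{Necessity of a condition on the bag sizes}
\begin{proposition}\label{prop}
Let all bags have size $n$ and parameter $0$. The following hold among families satisfying (A1)--(A2), and also among families satisfying (B). In each example the ML estimates exist almost surely.
\begin{enumerate}
\item There is a fixed family with $m=1$ such that, for every $n$, we have $E[nD_1]>1/2$, and (\ref{eq:claim}) fails for some $a>1$ and all large $N$.
\item Let $a>1$ and $(1-1/e)^N\le1-1/a$. For every $n$ and every $\epsilon>0$, some family with $m=3$ has $P(T\ge\epsilon)>1/a$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:ex}. The first example shows that the remainder dropped in \cite{BBFR} matters at every bag size. The second shows that, even for a single bag and any $a\ge e$, no finite radius depending only on $a$, $m$, and $n$ is valid for all families. In particular, $n_0$ has to depend on the family. Related lower bounds for logistic regression appear in \cite[Propositions~2.2 and~2.4]{CPZ}.

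\section{Conclusion}
We proved the confidence bound of \cite{BBFR} for large bags by testing the maximum entropy principle on one explicit density, and showed that the restriction on bag sizes cannot be removed. The radius $aNm/2$ is free of unknown quantities, but the bag size at which it becomes valid is not. We have not tried to optimize the dependence of that size on $N$ and $a$.

\appendices
\section{Proof of the probability bound}\label{app:main}
The proof of Theorem~\ref{th:main} has two steps:
\begin{itemize}
\item bound $D_i$ by reweighting $p_{\lambda_i}$ to match the sample;
\item deduce that $T$ can be large only if $Q$ is large.
\end{itemize}

\subsection{Comparison with a reweighted density}
We hold the sample fixed and omit the bag index. Thus $p$ is the true density, and $E_p$ integrates over $x$ only.

\begin{lemma}\label{lem}
Let $\theta\ge1$, and let $u$ be a bounded function with $E_p[u]=0$, $E_p[uy]=z$, and $1+u\ge1/\theta$. Then $2D\le\theta E_p[u^2]$.
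\end{lemma}
\begin{IEEEproof}
The function $q=(1+u)p$ is a density with the same feature means as the sample. Since $\log(p_\xi/p)$ is affine in the features and $D(q\|p_\xi)\ge0$, for every $\xi$ we have
\begin{align*}
E_{\hat p}\Bigl[\log\frac{p_\xi}{p}\Bigr]
&=E_q\Bigl[\log\frac{p_\xi}{p}\Bigr]\le E_q\Bigl[\log\frac qp\Bigr]\\
&=E_p[(1+u)\log(1+u)]\le E_p\Bigl[u+\frac\theta2u^2\Bigr].
\end{align*}
The last step is Taylor's formula: the second derivative of $(1+t)\log(1+t)$ is $1/(1+t)\le\theta$ for $t$ between $0$ and $u$. Now use $E_p[u]=0$ and take the supremum over $\xi$.
\end{IEEEproof}

\subsection{Bounded features (part 2)}
Put $\eta=R\sqrt{ak/n}$ and $\theta=1+\eta$. In each bag take
\[u=z^Ty,\]
so that $E_p[u]=0$, $E_p[uy]=z$, and $E_p[u^2]=\|z\|^2$. If $Q<ak/\theta^2$, then in every bag
\[|u|\le R\sqrt{Q/n}\le\eta/\theta=1-1/\theta,\]
and Lemma~\ref{lem} gives $2T\le\theta Q<ak$. Hence
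\begin{equation}\label{eq:key}
P(2T\ge ak)\le P(Q\ge ak/\theta^2).
\end{equation}
By Markov's inequality, this is at most $\theta^2/a$.\done

\subsection{General features (part 1)}\label{app:general}
We truncate and repeat the argument. Fix any $\theta>1$. By dominated convergence, there is an $L$ such that, in every bag, $\tilde y=y\,\mathbf 1\{\|y\|\le L\}$ satisfies
$M:=E_p[\tilde y\tilde y^T]=E_p[y\tilde y^T]\succeq I/\theta$. Take
\[u=z^TM^{-1}(\tilde y-E_p[\tilde y]).\]
Then $E_p[u]=0$, $E_p[uy]=z$, and
\begin{equation}\label{eq:trunc}
E_p[u^2]\le z^TM^{-1}z\le\theta\|z\|^2,\quad |u|\le2\theta L\|z\| .
\end{equation}
Let $n$ be so large that $2L\sqrt{ak/n}\le1-1/\theta$. If $Q<ak/\theta^2$, then $|u|\le1-1/\theta$ in every bag, and Lemma~\ref{lem} gives $2T\le\theta^2Q<ak$. So (\ref{eq:key}) holds again.

By the central limit theorem, $Q$ converges in law to $\chi^2_k$ as $n\to\infty$. Letting $n\to\infty$ and then $\theta\downarrow1$ in (\ref{eq:key}),
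\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}P(2T\ge ak)\le P(\chi_k^2\ge ak)<\frac1a .
\end{equation}
Here Markov's inequality is strict because $\chi^2_k$ is not supported on $\{0,ak\}$. This completes the proof of Theorem~\ref{th:main}.\done

\emph{Remark.} Whenever Lemma~\ref{lem} applies, the sample mean of $\phi$ is its mean under the positive density $q$. By minimality it lies on no supporting hyperplane of the support, so the ML estimate exists. Theorem~\ref{th:main} therefore remains true if nonexistence of some $\hat\lambda_i$ is counted as $T=\infty$.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Write $y_{ij}=y_i(x_{ij})$ and
\[
Q_i=n_i\|z_i\|^2=\frac1{n_i}\sum_j\|y_{ij}\|^2+\frac2{n_i}\sum_{j<l}y_{ij}^Ty_{il}.
\]
The summands are uncorrelated, and $y_{ij}^Ty_{il}$ has variance $m$ for $j\ne l$. Hence
\begin{equation}\label{eq:var}
\mathrm{Var}[Q_i]\le2m+E[\|y_{i1}\|^4]/n_i .
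\end{equation}

\emph{Part 1.} Here $E[\|y_{i1}\|^4]\le R^2m$, so
$E[Q^2]\le k^2+2k+kR^2/n\le3.01k^2$. Also, (\ref{eq:key}) holds with $\theta=1+\eta\le1.1$. Markov's inequality for $Q^2$ gives
\[P(2T\ge ak)\le3.01\,(1.1)^4/a^2<5/a^2\le1/a .\]

\emph{Part 2.} Inserting (A1) in (\ref{eq:Di}) gives
\[
2D_i\le\sup_h\,\bigl(2h^T\Sigma_i^{1/2}z_i-c\|h\|^2\bigr)\le\kappa\|z_i\|^2,
\]
where $\kappa=\max_i\|\Sigma_i\|/c$. So $P(2T\ge ak)\le\kappa^2E[Q^2]/(ak)^2$. By (\ref{eq:var}), this is at most $1/a$ for all $a\ge a_0$, with $a_0\ge1$ independent of the bag sizes. The case $a\le1$ is trivial.

On $[1,a_0]$, the gap $1/a-P(\chi^2_k\ge ak)$ in (\ref{eq:limit}) is continuous and positive. Hence, for some $\theta>1$, the gap $1/a-P(\chi^2_k\ge ak/\theta^2)$ has a positive minimum there. For this $\theta$ and large $n$, (\ref{eq:key}) holds for all $a\le a_0$. The distribution function of $Q$ converges uniformly, since its limit is continuous. Thus one $n_0$ serves all $a$.

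Finally, fix any $\theta>1$. By (\ref{eq:trunc}) and Lemma~\ref{lem}, $2D_i\le\theta^2\|z_i\|^2$ when $\|z_i\|\le r:=(1-1/\theta)/(2\theta L)$. In all cases, then,
\[2n_iD_i\le\theta^2Q_i+\kappa Q_i^2/(r^2n_i).\]
Take expectations, use (\ref{eq:var}), and let $n_i\to\infty$ and then $\theta\downarrow1$.\done

\section{Proof of Proposition~\ref{prop}}\label{app:ex}
We take $\mathcal X$ to be a unit cube and generate the random variables below from its coordinates. Then $p_0$ is uniform, $Z$ is the cumulant generating function of $\phi$, and
\begin{equation}\label{eq:conj}
D_i=\sup_\xi\,\bigl(\xi^T\bar\phi_i-Z(\xi)\bigr),\qquad\bar\phi_i=E_{\hat p_i}[\phi].
\end{equation}
In every example $\phi$ has a density on $\R^m$. Almost surely, then, each observation is interior to the convex hull of the support, so $\bar\phi_i$ is too and the ML estimate exists.

If $\phi=V+\sigma W$, with $V$ bounded and $W$ an independent standard normal vector, then
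\[Z(\xi)=\log E[e^{\xi^TV}]+\sigma^2\|\xi\|^2/2 .\]
The first term is convex, and its third derivatives are third central moments of the bounded vector $V$ under tilted laws. Hence (A1) and (A2) hold.

\subsection{A fixed family (part 1)}
For (B), let $\phi$ be uniform on $[-1,1]$, so that $Z(\xi)=\log(\sinh\xi/\xi)$ and the variance is $v=1/3$. For (A1)--(A2), let $\phi$ be a fair random sign plus an independent standard normal, so that $Z(\xi)=\log\cosh\xi+\xi^2/2$ and $v=2$.

Comparing power series gives $\sinh\xi/\xi<e^{\xi^2/6}$ and $\cosh\xi<e^{\xi^2/2}$ for $\xi\ne0$. In both cases, therefore, $Z(\xi)<v\xi^2/2$ for $\xi\ne0$. Choosing $\xi=\bar\phi_i/v$ in (\ref{eq:conj}) gives $2nD_i>n\bar\phi_i^2/v$ almost surely, so $E[2nD_1]>1$. For $1<a<E[2nD_1]$, the law of large numbers gives $P(2T\ge aN)\to1$ as $N\to\infty$, contradicting (\ref{eq:claim}).\done

\subsection{An arbitrary radius (part 2)}
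Let $J$ be Bernoulli with mean $1/(n+1)$, and let $U$ be uniform on $[0,2\pi)$. Let $W$ be standard normal in $\R^3$ for (A1)--(A2), or uniform on $[-1,1]^3$ for (B). Take these independent and, for $0<\sigma\le1/2$, set
\[V=\tfrac12J\,(1,\cos U,\sin U)^T,\qquad\phi=V+\sigma W .\]
We use the same draws of $(J,U,W)$ for all $\sigma$. Let $\mathcal E$ be the event that some bag contains exactly one instance with $J=1$. Each bag does so with probability $(n/(n+1))^n>1/e$, so $P(\mathcal E)>1-(1-1/e)^N\ge1/a$.

Fix an outcome in $\mathcal E$, such a bag $i$, and the angle $\beta$ of that instance. For $s,t>0$, let $\xi=2(s-t,\,t\cos\beta,\,t\sin\beta)^T$, so that
\[\xi^TV=J\bigl(s-t+t\cos(U-\beta)\bigr).\]
The average of $\xi^TV$ over bag $i$ is $s/n$. By dominated convergence, $E[e^{\xi^TV}]\to n/(n+1)$ as $t\to\infty$, so we can fix $t$ with $E[e^{\xi^TV}]\le1$. For this $\xi$, the contribution of $\sigma W$ to (\ref{eq:conj}) vanishes as $\sigma\to0$, and hence $\liminf_{\sigma\to0}nD_i\ge s$.

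Since $s$ is arbitrary and every $D_j$ is nonnegative, $T\to\infty$ on $\mathcal E$ as $\sigma\to0$. Fatou's lemma now gives $\liminf_{\sigma\to0}P(T\ge\epsilon)\ge P(\mathcal E)>1/a$.\done

\end{document}
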